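\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Depth Separation by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the function $F(\x,\y)=f(\inner{\x,\y})$ on $\Sd\times\Sd$. Daniely proved that if $f$ is far from all low degree polynomials, then a depth two network that approximates $F$ must be very wide or have very large weights. We give a short, self-contained proof of his theorem that loses nothing in the constants and uses no special functions. The kernel $F$ is diagonal in every orthonormal basis of spherical harmonics, and the basis can be chosen so that a given neuron correlates with at most one diagonal term in each degree. Choosing one basis for all the neurons gives a lower bound that does not involve the weights at all.
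\end{abstract}

\section{Introduction and main result}

One hidden layer is enough to approximate any continuous function on a compact set~\cite{Cybenko}, but a second one can save exponentially many neurons. Separations of this kind were found on the Boolean cube by Martens et al.~\cite{Martens}, and for a radial function on $\reals^d$ by Eldan and Shamir~\cite{ES}. Our subject is the theorem of Daniely~\cite{Daniely}, which bounds from below the error of a depth-$2$ network on an arbitrary function of the inner product of two unit vectors.

Daniely's proof, the simplest earlier one that we know of, quotes three facts about Legendre polynomials: their orthogonality relations with the exact norms, their supremum bound, and a reproducing identity. It then expands every neuron in a double Legendre series, evaluates a triple product integral, discards the off-diagonal terms and estimates the remaining sum. The recent Gaussian analogue of Bortolotto, Ganacim and Oliveira~\cite{BGO} follows a similar plan with Hermite polynomials.

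We keep Daniely's idea of testing each neuron against the high degree part of the target, and replace the calculation by a choice of basis. Legendre polynomials do not appear, the neurons are not expanded, and no coefficient is evaluated. The constant in the theorem comes from keeping one out of many orthogonal terms of equal length. Apart from a dimension count, all we need about polynomials on the sphere is Lemma~\ref{lem:ridge}, which we prove in a few lines.

The ingredients have precedents. Lemma~\ref{lem:ridge} is the qualitative part of the classical Funk--Hecke formula~\cite[Chapter~2]{AH}. Testing ridge functions against polynomials that vanish at their directions goes back to Vostrecov and Kreines~\cite{VK}, and bounding eigenvalues through their multiplicity is familiar from~\cite{SX,Gowers}. Closest to our argument is that of Amsel, Yehudai and Bruna~\cite{AYB} for attention layers. Their target is essentially $\mathrm{sign}\inner{\x,\y}$, and they use that its energy is spread evenly over the harmonics of each degree, of which each head reaches only a fraction. Zhu and Ren~\cite{ZR} handle unbounded weights on a cube by a related rank argument.

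Let $d\ge 2$ and let $\sigma:\reals\to\reals$ be measurable. A \emph{depth-$2$ $\sigma$-network of width $r\ge1$} is a function on $\Sd\times\Sd$ of the form
\[
G(\x,\y)=c_0+\sum_{j=1}^r c_j\,\sigma\big(\inner{\bw_j,\x}+\inner{\bw'_j,\y}+b_j\big).
\]
Its \emph{weights are bounded by $B$} if all the $c_j$, all the $b_j$ and all the coordinates of the $\bw_j,\bw'_j$ lie in $[-B,B]$. Norms on $\Sd$ and $\Sd\times\Sd$ are $L^2$ norms for the uniform probability measure. Write $\mu_d$ for the law of one coordinate of a uniform point of $\Sd$; its density is proportional to $(1-t^2)^{(d-3)/2}$. For $n\ge0$ and $f\in L^2(\mu_d)$ put
\[
N_{d,n}=\binom{d+n-1}{d-1}-\binom{d+n-3}{d-1},
\qquad
A_{n,d}(f)=\min_{\deg p<n}\|f-p\|_{L^2(\mu_d)},
\]
where $p$ ranges over polynomials and $\binom ab=0$ for $a<b$.

\begin{theorem}[main]\label{thm:main}
Let $f\in L^2(\mu_d)$ and $F(\x,\y)=f(\inner{\x,\y})$. Suppose that $G$ is a depth-$2$ $\sigma$-network of width $r$ whose weights are bounded by $B$, and that $|\sigma(t)|\le M$ for $|t|\le\sqrt{4d}B+B$. For every $n$,
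\begin{equation}\label{eq:main}
\|G-F\|\ \ge\ A_{n,d}(f)-\frac{rBM+B}{\sqrt{N_{d,n}}},
\end{equation}
and consequently
\begin{equation}\label{eq:daniely}
\|G-F\|^2\ \ge\ A_{n,d}(f)\left(A_{n,d}(f)-\frac{2rBM+2B}{\sqrt{N_{d,n}}}\right).
\end{equation}
\end{theorem}

Inequality~\eqref{eq:daniely} is the one proved in~\cite{Daniely}. The square on its left side appears in the proof there, but is missing from the statement of the main theorem. The version without the square also follows from~\eqref{eq:main} whenever $A_{n,d}(f)\le1$, in particular when $|f|\le1$. It is false in general: for $n=1$, $f(t)=2\sqrt d\,t$, $G=0$ and $B\to0$ it would give $2\ge4$.

A few more lines dispose of the weights.

\begin{theorem}\label{thm:free}
Let $F$ be as above, and let $G$ be a depth-$2$ $\sigma$-network of width $r$ with arbitrary weights and square integrable neurons. For every $n$,
\[
\|G-F\|^2\ \ge\ \left(1-\frac r{N_{d,n}}\right)A_{n,d}(f)^2 .
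\]
\end{theorem}

\begin{example}
Take $f(t)=\sin(\pi d^3t)$ and $n=d^2$, with $d$ large. It is shown in~\cite[Section~2.3]{Daniely} that $A_{n,d}(f)\ge\frac1{5e\pi}$, and that depth-$3$ ReLU networks of width $O(d^5/\epsilon)$ approximate $F$ to within $\epsilon$. (These two facts are used only in this example.) Since $N_{d,d^2}\ge\binom{d^2+d-2}{d-2}\ge d^{d-2}$, Theorem~\ref{thm:main} shows that a depth-$2$ ReLU network with $B=2^d$ needs width $2^{\Omega(d\log d)}$ to reach error $\frac1{10e\pi}$. By Theorem~\ref{thm:free}, width at least $\frac34d^{d-2}$ is needed whatever the weights are.
\end{example}

\section{Proofs}

In expectations, $\x$ and $\y$ are independent uniform points of $\Sd$. Thus $\inner{\x,\y}$ has law $\mu_d$, and so does $\inner{\bv,\y}$ for each fixed $\bv\in\Sd$. For functions $q,q'$ on $\Sd$ we write $(q'\otimes q)(\x,\y)=q'(\x)q(\y)$.

\subsection{Some Linear Algebra on the Sphere}

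Let $V_k\subset L^2(\Sd)$ consist of the restrictions of polynomials of degree at most $k$, with $V_{-1}=\{0\}$. Let $H_k$ be the orthogonal complement of $V_{k-1}$ in $V_k$. These spaces are invariant under orthogonal maps of $\reals^d$, and $L^2(\Sd)=\bigoplus_{k\ge0}H_k$ because polynomials are dense.

Multiplying monomials by powers of $\|\y\|^2=1$, we can write each element of $V_k$ as a sum of two homogeneous polynomials, of degrees $k$ and $k-1$. They are unique, since they have opposite parities and each is determined by its values on the sphere. So $\dim V_k=\binom{d+k-1}{d-1}+\binom{d+k-2}{d-1}$, and
\[
\dim H_k=N_{d,k}=\binom{d+k-2}{d-2}+\binom{d+k-3}{d-2}.
\]
The last expression, obtained from Pascal's rule, is nondecreasing in $k$.

\begin{lemma}\label{lem:ridge}
For every $\phi\in L^2(\mu_d)$ and $k\ge0$ there is a number $\lambda_k(\phi)$ such that
\[
\E_{\y}\,\phi(\inner{\bv,\y})\,q(\y)=\lambda_k(\phi)\,q(\bv)
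\qquad\text{for all }q\in H_k\text{ and }\bv\in\Sd .
\]
If $\phi$ is orthogonal to all polynomials of degree at most $k$, then $\lambda_k(\phi)=0$.
\end{lemma}

\begin{proof}
By the invariance of $H_k$, a number that works for $\bv=\be_1$ works for every $\bv$. Average $q$ over the points with first coordinate $t$:
\[
\bar q(t)=\E_{\z}\,q\big(t,\sqrt{1-t^2}\,\z\big),\qquad \z\text{ uniform in }\mathbb S^{d-2}.
\]
Monomials of odd degree in $\z$ average to zero, so $\bar q$ is a polynomial of degree at most $k$. Moreover, $\bar q(1)=q(\be_1)$ and $\E_\y\,\phi(y_1)q(\y)=\int\phi\,\bar q\,d\mu_d$.

If $q(\be_1)=0$, then $\bar q(t)=(1-t)\rho(t)$ with $\deg\rho<k$. As $q\perp V_{k-1}$,
\[
0=\E_\y\,\rho(y_1)q(\y)=\int_{-1}^1(1-t)\rho(t)^2\,d\mu_d(t),
\]
which forces $\bar q=0$. Thus the linear functional $q\mapsto\int\phi\,\bar q\,d\mu_d$ on $H_k$ vanishes on the kernel of $q\mapsto q(\be_1)$, and so is a multiple of it. It is the zero functional when $\phi$ is orthogonal to all polynomials of degree at most $k$.
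\end{proof}

\subsection{Main Result}

Fix $f$ and $n$, and let $A=A_{n,d}(f)$. Let $p$ be the polynomial of degree less than $n$ closest to $f$, and put $u=f-p$ and $U(\x,\y)=u(\inner{\x,\y})$. Since $u$ is orthogonal to all polynomials of degree less than $n$, we have $\inner{U,F}=\|U\|^2=A^2$, and the numbers $\lambda_k=\lambda_k(u)$ vanish for $k<n$.

Take \emph{any} orthonormal bases $Q_k$ of the spaces $H_k$. The products $q'\otimes q$ with $q,q'\in\bigcup_kQ_k$ form an orthonormal basis of $L^2(\Sd\times\Sd)$. For $q\in Q_k$, Lemma~\ref{lem:ridge} with $\bv=\x$ gives $\inner{U,q'\otimes q}=\lambda_k\inner{q',q}$. Therefore
\begin{equation}\label{eq:diag}
U=\sum_{k\ge n}\lambda_k\sum_{q\in Q_k}q\otimes q,
\qquad
A^2=\sum_{k\ge n}N_{d,k}\,\lambda_k^2 .
\end{equation}

Say that $g\in L^2(\Sd\times\Sd)$ \emph{has direction} $\bv\in\Sd$ if $g(\x,\y)=\psi(\x,\inner{\bv,\y})$ for some $\psi$. The $j$th neuron has direction $\bw_j'/\|\bw_j'\|$, or every direction if $\bw'_j=0$, and a constant has every direction. Applying Lemma~\ref{lem:ridge} to $\phi=\psi(\x,\cdot)$ for almost every $\x$, we see that if $g$ has direction $\bv$, then
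\begin{equation}\label{eq:vanish}
\inner{g,q\otimes q}=0\qquad\text{for every $q\in H_k$ with $q(\bv)=0$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g$ have direction $\bv$. As $q(\bv)=0$ is a single linear condition, we can choose each $Q_k$ so that all its elements, except possibly one element $q_k$, vanish at $\bv$. By~\eqref{eq:diag}, \eqref{eq:vanish} and Cauchy--Schwarz,
\[
\inner{U,g}=\Big\langle\sum_{k\ge n}\lambda_k\,q_k\otimes q_k,\ g\Big\rangle
\le\Big(\sum_{k\ge n}\lambda_k^2\Big)^{1/2}\|g\|
\le\frac{A\,\|g\|}{\sqrt{N_{d,n}}},
\]
where the last step uses $N_{d,k}\ge N_{d,n}$.

In $G$, the argument of $\sigma$ never exceeds $2\sqrt dB+B$ in absolute value. So $G$ is the sum of a constant of norm at most $B$ and $r$ neurons of norm at most $BM$. Applying the last inequality to each summand,
\[
A^2=\inner{U,F-G}+\inner{U,G}\le A\,\|F-G\|+A\delta,
\qquad\text{where }\delta=\frac{rBM+B}{\sqrt{N_{d,n}}}.
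\]
Both claims are trivial if $A\le\delta$. Otherwise, division by $A$ gives~\eqref{eq:main}, and $(A-\delta)^2\ge A(A-2\delta)$ gives~\eqref{eq:daniely}.
\end{proof}

\subsection{Removing the bound on the weights}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\bv_1,\ldots,\bv_r$ be directions of the neurons. Vanishing at all of them amounts to $r$ linear conditions, so we can choose each $Q_k$ so that at least $N_{d,k}-r$ of its elements do so. Let $W$ be the part of the series~\eqref{eq:diag} formed by these elements. Then
\[
\|W\|^2\ge\sum_{k\ge n}(N_{d,k}-r)\lambda_k^2\ge\left(1-\frac r{N_{d,n}}\right)A^2 .
\]
By~\eqref{eq:vanish}, $W$ is orthogonal to $G$. It is also orthogonal to $F-U=p(\inner{\x,\y})$, which has degree less than $n$ in $\y$. Hence $\|W\|^2=\inner{W,U}=\inner{W,F-G}\le\|W\|\,\|F-G\|$, and so $\|F-G\|\ge\|W\|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AYB}
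N.~Amsel, G.~Yehudai and J.~Bruna.
On the benefits of rank in attention layers.
arXiv:2407.16153, 2024.

\bibitem{AH}
K.~Atkinson and W.~Han.
\emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}.
Lecture Notes in Mathematics 2044, Springer, 2012.

\bibitem{BGO}
C.~Bortolotto, F.~Ganacim and R.~I.~Oliveira.
Depth separation for neural networks under Gaussian measure.
arXiv:2610.28800, 2026.

\bibitem{Cybenko}
G.~Cybenko.
Approximation by superpositions of a sigmoidal function.
\emph{Mathematics of Control, Signals and Systems}, 2:303--314, 1989.

\bibitem{Daniely}
A.~Daniely.
Depth separation for neural networks.
In \emph{Conference on Learning Theory}, PMLR 65:690--696, 2017.
We refer to the version arXiv:1702.08489.

\bibitem{ES}
R.~Eldan and O.~Shamir.
The power of depth for feedforward neural networks.
In \emph{Conference on Learning Theory}, PMLR 49:907--940, 2016.

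\bibitem{Gowers}
W.~T.~Gowers.
Quasirandom groups.
\emph{Combinatorics, Probability and Computing}, 17:363--387, 2008.

\bibitem{Martens}
J.~Martens, A.~Chattopadhyay, T.~Pitassi and R.~Zemel.
On the representational efficiency of restricted Boltzmann machines.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{SX}
P.~Sarnak and X.~Xue.
Bounds for multiplicities of automorphic representations.
\emph{Duke Mathematical Journal}, 64:207--227, 1991.

\bibitem{VK}
B.~A.~Vostrecov and M.~A.~Kreines.
Approximation of continuous functions by superpositions of plane waves.
\emph{Doklady Akademii Nauk SSSR}, 140:1237--1240, 1961.

\bibitem{ZR}
Z.~Zhu and J.~Ren.
Depth separation and sharp approximation bounds under product distributions.
arXiv:2612.41251.

\end{thebibliography}

\end{document}
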